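\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\MOM}{\mathrm{MOM}}

\title{A short proof of complexity dependent bounds\\ for regularized problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Chinot's two general theorems on learning with a Lipschitz convex loss and an even convex penalty. They concern Regularized Empirical Risk Minimizers (RERM) and minmax Median-Of-Means (MOM) estimators. One explicit rescaling handles both estimators and all admissible regularization parameters. The deviation bound needed for the RERM, classically a consequence of the majorizing measure theorem, is proved from Jensen's and Markov's inequalities. The complexity parameters are unchanged and the constants in the conclusions improve. The sub-Gaussian assumption is taken in its standard form, because the RERM theorem is false with the wording originally printed.
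\end{abstract}

\noindent\textbf{Keywords:} regularization, Lipschitz loss, local Bernstein condition, Gaussian mean-width, median-of-means.

\section{Introduction}

A penalty makes it possible to learn in a class that is far too large for the sample. One then hopes for an error governed by the penalty of the best predictor and not by the size of the class. Such complexity dependent bounds were obtained for the square loss in \cite{LM}. Chinot \cite{C} established them for Lipschitz convex losses, which tolerate heavy-tailed outputs, and for penalties such as the elastic net that are not norms. His results have the following shape.

\begin{Theorem}[Informal]
Let $f^*$ be the best predictor and $\phi$ the penalty. Let $r$ be the critical radius of the functions $f$ with $\phi(f-f^*)\lesssim\phi(f^*)$, and suppose that those at distance $r$ from $f^*$ have excess risk $\gtrsim r^2$. Then, with high probability, every regularization parameter $\lambda\ge r^2/\phi(f^*)$ gives an estimator with
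\[
\|\hat f-f^*\|_{L_2}\lesssim\lambda\phi(f^*)/r,\qquad \phi(\hat f-f^*)\lesssim\phi(f^*).
\]
\end{Theorem}

The setting is as follows. The pair $(X,Y)$ has law $P$, and $X$ has law $\mu$. The class $F$ lies in a linear subspace $E$ of $L_2(\mu)$. The loss of $f\in F$ is $\ell_f(x,y)=\bar\ell(f(x),y)$, and the \emph{oracle} $f^*$ minimizes the risk over $F$. Thus the excess loss $\cL_f=\ell_f-\ell_{f^*}$ satisfies $P\cL_f\ge0$ on $F$. The data are $(X_i,Y_i)_{i=1}^N$, with empirical measure $P_N$.

\begin{Assumption}\label{a:F}
$F$ is a convex set.
\end{Assumption}

\begin{Assumption}\label{a:loss}
For each $(x,y)$, the map $f\mapsto\ell_f(x,y)$ is convex on $F$, and $|\ell_f(x,y)-\ell_g(x,y)|\le L|f(x)-g(x)|$ for $f,g\in F$.
\end{Assumption}

The proof in \cite{C} has a deterministic half and a stochastic half. The deterministic half projects a function onto the boundary of a set depending on $\lambda$, projects again onto a sphere when needed, and examines five cases. It is then adapted to the MOM estimator. Shrinking towards $f^*$ by convexity is a standard device \cite{BvdG,CLL1,CLL2}, and Lerasle's homogeneity lemma \cite{Ler} applies it to means and medians together. We use it too, but once, on the loss alone, and with an explicit factor that does not involve $\lambda$. This yields a single lower bound whose error term is absorbed by the penalty, as in restricted strong convexity arguments \cite{NRWY}.

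For the RERM, the deeper half is the stochastic one, which \cite{C} quotes from \cite{ACL}. It is a form of Talagrand's comparison between sub-Gaussian and Gaussian processes \cite{Tal}, classically derived from generic chaining and the majorizing measure theorem. Shorter routes have appeared recently. Liu \cite{Liu} and van Handel \cite{vH} reduce the comparison to the Dudley--Fernique theorem for stationary processes. Pathak and Zhivotovskiy \cite{PZ} and Zadik \cite{Zad} express the Gaussian mean-width as an integrated least squares error. Step~1 of our Lemma~\ref{l:comp} is a discrete, one-sided form of their identities.

The closest work to that lemma is by Khribch and Ch\'erief-Abdellatif \cite{KC}. They observe a random index in Gaussian noise of decreasing size, and bound the information it reveals by the estimation error. Using posterior means, mutual information and optimal transport, they compare expected suprema with constant $2e$, which is better than ours. They also mention a note of Zhivotovskiy based on projection integrals and testing; we have not seen it, and it may overlap with our argument. We share the idea of decreasing noise, but work with a fixed index and compare its observations with one explicit Markov chain. No prior, posterior or transport map is needed, and the tail bound comes out directly. Changes of measure along a chain were used earlier in \cite{AB,AAV,ZTL}.

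The simplifications offered here are therefore these.
\begin{itemize}
\item One inequality, \eqref{e:key} below, replaces the boundary analysis for both estimators.
\item The proof for the RERM is self-contained. It uses no nets, chaining functionals, Gaussian concentration or Sudakov minoration.
\item For the MOM estimator, the usual counting argument \cite{LuM,LL,C} is run on one side only, with no case distinction on the number of blocks.
\end{itemize}

Sections~\ref{s:rerm} and~\ref{s:mom} state the two theorems, and Appendices~\ref{ap:rerm} and~\ref{ap:mom} prove them. Appendix~\ref{ap:supp}, which the proofs do not use, explains why the sub-Gaussian assumption of \cite{C} has to be reworded.

\paragraph{Notations:} $\|\cdot\|$ is the norm of $L_2(\mu)$ and $|\cdot|$ is the Euclidean norm. The Gaussian mean-width of a subset $H$ of a Hilbert space is $w(H)=\E\sup_{h\in H}G_h$, where $(G_h)$ is the canonical Gaussian process. The $\sigma_i$ are independent uniform signs, independent of the data. We adopt the usual measurability convention that suprema of processes can be computed over a countable subset.

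\section{Regularized empirical risk minimizers}\label{s:rerm}

In this section the data are i.i.d.\ with law $P$, and the estimator is any
\[
\hat f_\lambda\in\argmin_{f\in F}\ \{P_N\ell_f+\lambda\phi(f)\}.
\]

\begin{Assumption}\label{a:phi}
The penalty $\phi:E\to\R_+$ is even and convex, $\phi(0)=0$, and for some $\eta>0$ one has $\phi(f+g)\le\eta(\phi(f)+\phi(g))$ whenever $f,g\in F$.
\end{Assumption}

It follows that, for $f\in F$,
\begin{equation}\label{e:tri}
\phi(f-f^*)\le\tfrac12\phi(2f)+\tfrac12\phi(2f^*)\le\eta\big(\phi(f)+\phi(f^*)\big).
\end{equation}

\begin{Assumption}\label{a:sg}
The increments of $F$ are $B$ sub-Gaussian: for $h\in F-F$ and $a\in\R$,
\[
\E\cosh(ah(X))\le\exp(a^2B^2\|h\|^2/2).
\]
\end{Assumption}

Fix $A>0$ for the rest of the paper, and set
\[
\rho=\eta(4+2/A)\phi(f^*),\qquad K_r=\{f\in F:\ \|f-f^*\|\le r,\ \phi(f-f^*)\le\rho\}.
\]

\begin{Definition}
The complexity parameter is
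\[
r^*=\inf\big\{r>0:\ 32LB\,w(K_r)\le(2A)^{-1}\sqrt N\,r^2\big\}.
\]
The \emph{local Bernstein condition} holds at radius $r$ if $P\cL_f\ge r^2/A$ for all $f\in K_r$ with $\|f-f^*\|=r$.
\end{Definition}

The statements below divide by $\phi(f^*)$ and $r^*$, which are therefore taken to be positive, as in \cite{C}.

\begin{Theorem}\label{t:rerm}
Suppose that Assumptions~\ref{a:F}--\ref{a:sg} hold, together with the local Bernstein condition at radius $r^*$. With probability at least
\[
1-\exp\Big(-\frac{N(r^*)^2}{4(32ALB)^2}\Big),
\]
simultaneously for all $\lambda\ge(r^*)^2/\phi(f^*)$,
\[
\|\hat f_\lambda-f^*\|\le(2+4A)\frac{\lambda\phi(f^*)}{r^*},\qquad
\phi(\hat f_\lambda-f^*)\le\eta(4+2/A)\phi(f^*).
\]
\end{Theorem}

This is \cite[Theorem 2]{C}, with $2+4A$ in place of $4+6A$ and half the failure probability.

\begin{Remark}\label{r:sg}
The sub-Gaussian assumption is printed in \cite{C} as
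\begin{equation}\label{e:printed}
\E\exp\big(a|h(X)|/\|h\|\big)\le\exp(a^2B^2/2)\qquad(a>1)
\end{equation}
for $h\in F-f^*$. It omits the other increments, and it omits small values of $a$. Each omission alone makes the theorem false (Proposition~\ref{p:false}). Assumption~\ref{a:sg} is the reading that the original argument requires: \cite{ACL}, from which the deviation bound is quoted, works with sub-Gaussian tails on all of $F-F$. It is also the reading under which linear functionals of a centered Gaussian vector have $B=1$, as asserted in \cite{C}. No linear class is lost, since \eqref{e:printed} then implies Assumption~\ref{a:sg} with constant $B\max(1,B/\sqrt2)$ (Lemma~\ref{l:norm}).
\end{Remark}

\noindent\textbf{Sketch of the proof:} Dividing $f-f^*$ by the larger of $\|f-f^*\|/r^*$ and $\phi(f-f^*)/\rho$ brings any $f\notin K_{r^*}$ into $K_{r^*}$. A one-sided deviation bound on $K_{r^*}$ then shows that $P_N\cL_f$ grows linearly in $\|f-f^*\|$, up to a fraction of the penalty. To get the deviation bound, we approach each point of $K_{r^*}$ by least squares estimates in ever smaller Gaussian noise. The cost of each step is controlled by the errors of these estimates, and their weighted sum telescopes to the mean-width.

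\section{Minmax MOM estimators for corrupted and heavy-tailed data}\label{s:mom}

Assumption~\ref{a:sg} is now dropped. The indices are split into a set $\mathcal O$ of arbitrary outliers and a set $\mathcal I$ of informative data.

\begin{Assumption}\label{a:mom}
The pairs $(X_i,Y_i)$, $i\in\mathcal I$, are independent. For $i\in\mathcal I$ and $f\in F$, one has $\E(f-f^*)^2(X_i)=\|f-f^*\|^2$ and $\E\cL_f(X_i,Y_i)=P\cL_f$.
\end{Assumption}

Divide the sample into $S$ blocks $B_1,\dots,B_S$ of size $N/S$. Let $\MOM_S(g)$ be a median of the block averages $P_{B_s}g$. The estimator, introduced in \cite{LL}, is any
\begin{equation}\label{e:mom}
\hat f_{\lambda,S}\in\argmin_{f\in F}\mathcal C(f),\qquad
\mathcal C(f)=\sup_{g\in F}\big\{\MOM_S(\ell_f-\ell_g)+\lambda(\phi(f)-\phi(g))\big\}.
\end{equation}
Its complexity parameter $\tilde r$ is the infimum of the $r>0$ such that
\begin{equation}\label{e:rad}
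\E\sup_{f\in K_r}\Big|\sum_{i\in J}\sigma_i(f-f^*)(X_i)\Big|\le\frac{r^2|J|}{384AL}
\qquad\text{for all }J\subset\mathcal I\text{ with }|J|\ge N/2.
\end{equation}

\begin{Theorem}\label{t:mom}
Let $S\ge7|\mathcal O|/3$ and $r^2=\max(\tilde r^2,\,368A^2L^2S/N)$. Suppose that Assumptions~\ref{a:F}, \ref{a:loss}, \ref{a:phi} and~\ref{a:mom} hold, together with the local Bernstein condition at radius $r$. With probability at least $1-e^{-S/350}$, simultaneously for all $\lambda\ge r^2/\phi(f^*)$,
\[
\|\hat f_{\lambda,S}-f^*\|\le(2+4A)\frac{\lambda\phi(f^*)}{r},\qquad
\phi(\hat f_{\lambda,S}-f^*)\le\eta(4+2/A)\phi(f^*).
\]
\end{Theorem}

The hypotheses are exactly those of \cite[Theorem 4]{C}, where the factor is $4+6A$ and the probability is $1-2e^{-S/504}$.

\section{Conclusion}

Both general theorems of \cite{C} follow from one deterministic statement, Proposition~\ref{p:det}, and a one-sided deviation bound on $K_r$. The proposition makes no assumption on the law of the sample, so it can be paired with other concentration inequalities, such as those for bounded kernel classes. We have not revisited the adaptive choice of $\lambda$ or the computation of the radii in the examples of \cite{C}.

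\appendix

\section{Proof of Theorem~\ref{t:rerm}}\label{ap:rerm}

\subsection{Deterministic argument}

We treat both estimators at once: the RERM solves \eqref{e:mom} with $S=1$. Let $M(f)$ be the lower median, that is the $\lceil S/2\rceil$-th smallest, of the numbers $P_{B_s}\cL_f$. For $S=1$ it equals $P_N\cL_f$. Whichever median is used in \eqref{e:mom},
\begin{equation}\label{e:med}
\MOM_S(\cL_f)\ge M(f),\qquad \MOM_S(-\cL_f)\le-M(f).
\end{equation}
Consider the event
\[
\Omega_r=\Big\{M(f)\ge P\cL_f-\frac{r^2}{2A}\ \text{ for all }f\in K_r\Big\}.
\]

\begin{Proposition}\label{p:det}
Suppose that Assumptions~\ref{a:F}--\ref{a:phi} hold, together with the local Bernstein condition at radius $r>0$. On $\Omega_r$, for every $\lambda\ge r^2/\phi(f^*)$, every solution $\hat f$ of \eqref{e:mom} satisfies $\|\hat f-f^*\|\le(2+4A)\lambda\phi(f^*)/r$ and $\phi(\hat f-f^*)\le\rho$.
\end{Proposition}

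\begin{proof}
For $f\in F\setminus K_r$, put $x=\|f-f^*\|/r$, $y=\phi(f-f^*)/\rho$ and $\alpha=\max(x,y)>1$. By convexity, $g=f^*+(f-f^*)/\alpha$ lies in $K_r$, and $\cL_f\ge\alpha\cL_g$ pointwise. Hence
\[
M(f)\ge\alpha M(g)\ge\alpha\big(P\cL_g-r^2/(2A)\big).
\]
If $\alpha=x$, this is at least $xr^2/(2A)$ by the Bernstein condition. If $\alpha=y$, it is at least $-yr^2/(2A)$ because $P\cL_g\ge0$. Either way it is at least $(x-2y)r^2/(2A)$, that is,
\begin{equation}\label{e:key}
M(f)\ge\frac r{2A}\|f-f^*\|-\frac{r^2}{A\rho}\,\phi(f-f^*)\qquad(f\in F\setminus K_r).
\end{equation}

Let $b=\lambda\phi(f^*)\ge r^2$, $\varepsilon=1/(4A+2)$ and $\Delta(f)=M(f)+\lambda\phi(f)-b$. By \eqref{e:tri}, the term subtracted in \eqref{e:key} is at most $\varepsilon(\lambda\phi(f)+b)$. Therefore
\begin{equation}\label{e:delta}
\Delta(f)\ge\frac r{2A}\|f-f^*\|+(1-\varepsilon)\big(\lambda\phi(f)+b\big)-2b\qquad(f\in F\setminus K_r).
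\end{equation}
So $\Delta\ge-(1+\varepsilon)b$ outside $K_r$, while $\Delta\ge-r^2/(2A)-b$ on $K_r$. Thus $\Delta\ge-(1+\frac1{2A})b$ on all of $F$, and \eqref{e:med} gives
\[
\Delta(\hat f)\le\mathcal C(\hat f)\le\mathcal C(f^*)\le-\inf_F\Delta\le\Big(1+\frac1{2A}\Big)b.
\]
If $\hat f\in K_r$, we are done since $r\le b/r$. Otherwise \eqref{e:delta} yields
\[
\frac r{2A}\|\hat f-f^*\|+(1-\varepsilon)\big(\lambda\phi(\hat f)+b\big)\le\Big(3+\frac1{2A}\Big)b.
\]
Dropping $\lambda\phi(\hat f)$ gives $\|\hat f-f^*\|\le(4A+1+2A\varepsilon)b/r\le(2+4A)b/r$. Dropping the first term instead, and using $(1-\varepsilon)(4+2/A)=4+1/A$, gives $\phi(\hat f)+\phi(f^*)\le(4+2/A)\phi(f^*)$. Then $\phi(\hat f-f^*)\le\rho$ by \eqref{e:tri}.
\end{proof}

\subsection{The stochastic event}

\begin{Lemma}\label{l:comp}
Let $r,u>0$. Let $T\subset\R^n$ be finite, with $0\in T$ and $|t|\le r$ on $T$. Let $(Z_t)_{t\in T}$ be a process such that $Z_0=0$ and
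\[
\E e^{a(Z_t-Z_v)}\le e^{a^2|t-v|^2/2}\qquad(t,v\in T,\ a>0).
\]
Then $\max_{t\in T}Z_t\le18\,w(T)+4ur$ with probability at least $1-e^{-u^2}$.
\end{Lemma}

\begin{proof}
Let $\pi(y)$ be the point of $T$ nearest to $y$, with ties broken in a fixed order. Let $\beta_k=3^{k-1}u/r$ for $k\ge0$, and let $G,G_1,G_2,\dots$ be independent standard Gaussian vectors. For a sequence $(y_k)_{k\ge1}$ in $\R^n$, write $p_0=0$ and $p_k=\pi(y_k)$. We use two kinds of law for this sequence:
\[
Q_t:\ \ y_k=t+G_k/\beta_k\quad(t\in T),\qquad\qquad Q:\ \ y_k=p_{k-1}+G_k/\beta_k.
\]
The corresponding expectations $\E_t$ and $\E_Q$ are taken with $Z$ held fixed. Note that $Q$ does not depend on $t$. For a given $t$, let $\delta_k=\E_t|p_k-t|^2$.

\emph{Step 1: the errors add up to the width.} The function
\[
m(\beta)=\E\max_{v\in T}\Big\{\langle G,v-t\rangle-\frac\beta2|v-t|^2\Big\}
\]
takes values in $[0,w(T)]$. For $\beta=\beta_k$, the maximum is attained at $v=\pi(t+G/\beta_k)$. Using this $v$ for $\beta_{k-1}=\beta_k/3$ gives $m(\beta_{k-1})\ge m(\beta_k)+\beta_k\delta_k/3$. Summing over $k\ge1$ and using $\delta_0\le r^2$, we get
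\[
\Sigma:=\sum_{k\ge0}\beta_k\delta_k\le3w(T)+ur/3.
\]

\emph{Step 2: change of measure.} For $k\ge1$, set $a_k=3\beta_k/4$ and
\[
V_k=a_k(Z_{p_k}-Z_{p_{k-1}})-\frac{a_k^2}2|p_k-p_{k-1}|^2,\qquad U_k=\E_Qe^{V_k}.
\]
The variable $U_k$ is a function of $Z$ alone, and $\E U_k\le1$ by the hypothesis and Fubini's theorem. The log-density of $Q_t$ with respect to $Q$ on $(y_1,\dots,y_k)$ is
\[
\Lambda_k=\sum_{j=1}^k\frac{\beta_j^2}2\big(|y_j-p_{j-1}|^2-|y_j-t|^2\big),
\qquad\text{so that}\qquad
\E_t\Lambda_k=\frac12\sum_{j=1}^k\beta_j^2\delta_{j-1},
\]
because under $Q_t$ the vector $y_j-t$ is centered and independent of $p_{j-1}$. By Jensen's inequality, $\log U_k=\log\E_te^{V_k-\Lambda_k}\ge\E_tV_k-\E_t\Lambda_k$. Since $\E_t|p_k-p_{k-1}|^2\le2(\delta_k+\delta_{k-1})$, it follows that
\begin{equation}\label{e:step}
\E_t[Z_{p_k}-Z_{p_{k-1}}]\le a_k(\delta_k+\delta_{k-1})+\frac1{2a_k}\sum_{j=1}^k\beta_j^2\delta_{j-1}+\frac{\log U_k}{a_k}.
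\end{equation}

\emph{Step 3: summation.} The weights $c_k=2\cdot3^{-k}$, $k\ge1$, add up to one. By Markov's inequality, $\sum_kc_kU_k\le e^{u^2}$ with probability at least $1-e^{-u^2}$. This event does not depend on $t$. On it, sum \eqref{e:step} over $k\ge1$.

The left side telescopes to $Z_t$, since $T$ is finite and so $Q_t(p_k=t)\to1$. On the right, the first terms add up to at most $(\frac34+\frac94)\Sigma=3\Sigma$. The second terms add up to $\sum_{j\ge1}\beta_j\delta_{j-1}=3\Sigma$, because $\sum_{k\ge j}1/a_k=2/\beta_j$. The third terms contribute at most $2ur$, because $1/a_k=2rc_k/u$ and $\log U_k\le u^2+e^{-u^2}U_k-1$. Hence $Z_t\le6\Sigma+2ur\le18w(T)+4ur$ for every $t\in T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rerm}]
Let $f,g\in F$ and $D=(\ell_f-\ell_g)(X,Y)$, so that $|D|\le L|f(X)-g(X)|$. By Jensen's inequality, the arithmetic-geometric mean inequality and Assumption~\ref{a:sg},
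\[
\E e^{a(\E D-D)}\le\E e^{aD}\,\E e^{-aD}\le(\E\cosh aD)^2\le e^{a^2L^2B^2\|f-g\|^2}.
\]
By independence, the process
\[
Z_{f-f^*}=\frac{\sqrt N}{\sqrt2\,LB}\,(P-P_N)\cL_f
\]
therefore satisfies the increment condition of Lemma~\ref{l:comp} for the norm of $L_2(\mu)$.

Take $r=r^*$ and $u=\sqrt N\,r/(64ALB)$. Since $w(K_r)$ is nondecreasing in $r$, the inequality defining $r^*$ holds at $r^*$, where it reads $w(K_r)\le ur$. A finite subset of $K_r-f^*$ spans a Euclidean space, so the lemma applies along an increasing sequence of such subsets containing $0$. In the limit, with probability at least $1-e^{-u^2}$,
\[
\sup_{f\in K_r}(P-P_N)\cL_f\le\frac{\sqrt2\,LB}{\sqrt N}\cdot22ur=\frac{22\sqrt2}{64}\,\frac{r^2}A\le\frac{r^2}{2A}.
\]
Thus $\Omega_r$ holds for $S=1$, and Proposition~\ref{p:det} applies.
\end{proof}

\section{Proof of Theorem~\ref{t:mom}}\label{ap:mom}

By Proposition~\ref{p:det}, it suffices to show that $\mathbb P(\Omega_r)\ge1-e^{-S/350}$. We use three textbook inequalities \cite[Chapters 6 and 11]{BLM}.
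\begin{itemize}
\item \emph{Symmetrization.} For independent integrable processes $\xi_i(f)$, one has $\E\sup_f\sum_i(\xi_i(f)-\E\xi_i(f))\le2\E\sup_f\sum_i\sigma_i\xi_i(f)$.
\item \emph{Contraction.} For $T\subset\R^n$ and $c$-Lipschitz functions $\psi_i$, one has $\E\sup_{t\in T}\sum_i\sigma_i\psi_i(t_i)\le c\,\E\sup_{t\in T}\sum_i\sigma_it_i$.
\item \emph{Bounded differences.} If a function $\Gamma$ of $n$ independent variables changes by at most $1$ when one of them is changed, then $\mathbb P(\Gamma>\E\Gamma+x)\le e^{-2x^2/n}$ for $x>0$.
\end{itemize}

The left side of \eqref{e:rad} is nondecreasing in $r$. Its ratio to $r$ is nonincreasing, since $K_{cr}-f^*\subset c(K_r-f^*)$ for $c\ge1$. Hence \eqref{e:rad} holds at every positive $r\ge\tilde r$, and in particular at the radius of the theorem.

Let $n\ge S-|\mathcal O|\ge4S/7$ be the number of blocks without outliers. Sums over $s$ run over these blocks. Their union $J$ has size $nN/S\ge N/2$. Put
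\[
\tau=\frac{r^2}{2A},\qquad D_s(f)=(P-P_{B_s})\cL_f,\qquad
\chi(z)=\min(1,z_+/\tau),\qquad \Gamma=\sup_{f\in K_r}\sum_s\chi(D_s(f)).
\]
For $f\in K_r$, the variable $D_s(f)$ is centered with variance at most $L^2r^2S/N$. Thus
\[
\E\chi(D_s(f))\le\frac{\E|D_s(f)|}{2\tau}\le\frac{AL}r\sqrt{\frac SN}\le\frac1{\sqrt{368}}<\frac1{19}.
\]
Apply symmetrization and contraction to the blocks. Then, conditionally on the signs of the blocks, apply them to the individual observations. With \eqref{e:rad}, this gives
\[
\E\Gamma-\frac n{19}\le\frac2\tau\,\E\sup_{f\in K_r}\sum_s\sigma_sD_s(f)
\le\frac{4LS}{\tau N}\,\E\sup_{f\in K_r}\sum_{i\in J}\sigma_i(f-f^*)(X_i)\le\frac n{48}.
\]
By bounded differences, $\Gamma\le n(\frac1{19}+\frac1{48}+\frac1{20})<n/8$ with probability at least $1-e^{-n/200}\ge1-e^{-S/350}$. In that case, every $f\in K_r$ has $D_s(f)<\tau$ on more than $7n/8\ge S/2$ blocks. Hence $M(f)\ge P\cL_f-\tau$ on $K_r$, which is $\Omega_r$.\qed

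\section{Supplementary results on the sub-Gaussian assumption}\label{ap:supp}

This appendix only justifies Remark~\ref{r:sg}.

\begin{Lemma}\label{l:norm}
If $h$ satisfies \eqref{e:printed}, then it satisfies the inequality of Assumption~\ref{a:sg} with $B\max(1,B/\sqrt2)$ in place of $B$.
\end{Lemma}

\begin{proof}
Let $\|h\|=1$ and $c=\min(1,2/B^2)$. We must show that $\E\cosh(ah)\le e^{a^2B^2/(2c)}$ for $a\ge0$. This is clear for $a>1$. For $a\le1$, Jensen's inequality gives $\E e^{a|h|}\le e^{aB^2/2}$, which settles $c\le a\le1$. For $a\le c$, the power series of $\cosh$ and the bound $cB^2/2\le1$ give
\[
\E\cosh(ah)-1\le\frac{a^2}{c^2}\big(\E\cosh(ch)-1\big)\le\frac{a^2}{2c^2}\big(e^{cB^2/2}-1\big)\le\frac{a^2B^2}{2c}.\qedhere
\]
\end{proof}

\begin{Proposition}\label{p:false}
For every $N$, the conclusion of \cite[Theorem 2]{C} can fail, with all its other hypotheses satisfied, in each of the following situations:
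\begin{itemize}
\item[(a)] $F$ is a linear space and \eqref{e:printed} holds on $F$;
\item[(b)] both \eqref{e:printed} and the inequality of Assumption~\ref{a:sg} hold on $F-f^*$, with $B=2$.
\end{itemize}
\end{Proposition}

\begin{proof}
The two examples follow one scheme. Let $C$ be a closed convex cone in a finite-dimensional space $E$ of bounded functions. Let $\phi$ be a seminorm with $\|h\|<2\phi(h)$ on $C\setminus\{0\}$. Put $\omega=w(\{h\in C:\phi(h)\le1\})$ and $\rho=16B\omega/\sqrt N$. Choose $f^*\in E$ with $\phi(f^*)=\rho/6$, and let $F=f^*+C$. Take the absolute loss, $A=L=\eta=1$, and $Y=f^*(X)+RW$, where $W$ is an independent standard Gaussian variable and $R>0$.

Then $w(K_{2\rho})=\rho\omega$, and the inequality defining $r^*$ is an equality at $2\rho$. Since $w(K_r)/r$ is nonincreasing, $r^*=2\rho$. No point of $K_{r^*}$ is at distance $r^*$ from $f^*$, so the Bernstein condition holds vacuously. For $\lambda=(r^*)^2/\phi(f^*)=384B\omega/\sqrt N$, the theorem would give
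\[
\mathbb P\big(\phi(\hat f_\lambda-f^*)>\rho\big)\le2e^{-\omega^2/4}<1/4\qquad\text{when }\omega\ge3.
\]
Suppose that, with probability at least $1/2$, some $h\in C$ satisfies
\begin{equation}\label{e:bad}
\phi(h)=1,\qquad\frac1N\sum_{i=1}^N\operatorname{sign}(W_i)\,h(X_i)>\lambda.
\end{equation}
With probability tending to one as $R\to\infty$, we have $P_N\cL_{f^*+g}=-N^{-1}\sum_i\operatorname{sign}(W_i)g(X_i)$ for all $g\in C$ with $\phi(g)\le\rho+1$. When both events occur, adding $h$ strictly lowers the penalized empirical risk of any $f\in F$ with $\phi(f-f^*)\le\rho$. Minimizers exist by coercivity, and so they all have $\phi(\hat f_\lambda-f^*)>\rho$. This contradicts the bound above.

It remains to arrange $\omega\ge3$ and \eqref{e:bad}. Let $I$ be uniform on $\{1,\dots,d\}$, with $d$ large, and let $(e_j)$ denote coordinate vectors. We work on the event that the first observed value $I_1$ is not repeated in the sample, which has probability at least $1-N/d$.

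(a) Let $X=I$, $C=E=\{\sqrt d\,t_I:t\in\R^d\}$ and $\phi=\|t\|_1$. Since $|h|\le\sqrt d\,\|h\|$, \eqref{e:printed} holds with $B^2=2\sqrt d$. Here $\omega\asymp\sqrt{\log d}$. For $t=\pm e_{I_1}$, the average in \eqref{e:bad} is $\sqrt d/N$, whereas $\lambda=O(d^{1/4}\sqrt{\log d})$.

(b) Let $X$ consist of $I$ and independent uniform signs $\epsilon_0,\dots,\epsilon_{17}$. Let $E$ be the space of functions $h=\sum_{j=1}^{17}v_j\epsilon_j+\epsilon_0t_I$. With $\kappa=\sqrt{\log d}$, take $C=\{\|t\|_1\le\kappa v_1\}$ and $\phi(h)=|v|$. Since $\|h\|^2=|v|^2+|t|^2/d$, the scheme applies, and $\omega$ is at least $3$ and bounded in $d$. The inequalities $\kappa^{2k}\le k!\,d$ and $(2k)!\ge2^k(k!)^2$ give, term by term, $1+(\cosh(\kappa z)-1)/d\le e^{z^2/2}$. So, for $h$ in the cone $C$,
\[
\E e^{\pm h}\le e^{|v|^2/2}\Big(1+\frac{\cosh\|t\|_1-1}d\Big)\le e^{|v|^2}\le e^{\|h\|^2}.
\]
Both sub-Gaussian inequalities follow with $B=2$. For $v=e_1$ and $t=\pm\kappa e_{I_1}$, the average in \eqref{e:bad} is at least $\kappa/N-1$, whereas $\lambda$ stays bounded.
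\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ACL} P.~Alquier, V.~Cottet and G.~Lecu\'e, \emph{Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions}, Ann. Statist. \textbf{47} (2019), 2117--2144.

\bibitem{AAV} A.~Asadi, E.~Abbe and S.~Verd\'u, \emph{Chaining mutual information and tightening generalization bounds}, NeurIPS, 2018.

\bibitem{AB} J.-Y.~Audibert and O.~Bousquet, \emph{Combining PAC-Bayesian and generic chaining bounds}, J. Mach. Learn. Res. \textbf{8} (2007).

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration inequalities}, Oxford University Press, 2013.

\bibitem{BvdG} P.~B\"uhlmann and S.~van de Geer, \emph{Statistics for high-dimensional data}, Springer, 2011.

\bibitem{C} G.~Chinot, \emph{Robust learning and complexity dependent bounds for regularized problems}, arXiv:1902.02238 (2019).

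\bibitem{CLL1} G.~Chinot, G.~Lecu\'e and M.~Lerasle, \emph{Statistical learning with Lipschitz and convex loss functions}, arXiv:1810.01090 (2018).

\bibitem{CLL2} G.~Chinot, G.~Lecu\'e and M.~Lerasle, \emph{Robust high dimensional learning for Lipschitz and convex losses}, arXiv:1905.04281 (2019).

\bibitem{KC} E.~M.~Khribch and B.-E.~Ch\'erief-Abdellatif, \emph{Information, estimation and the sub-Gaussian comparison theorem}, arXiv:2612.31552 (2026).

\bibitem{LL} G.~Lecu\'e and M.~Lerasle, \emph{Robust machine learning by median-of-means: theory and practice}, arXiv:1711.10306 (2017).

\bibitem{LM} G.~Lecu\'e and S.~Mendelson, \emph{Regularization and the small-ball method II: complexity dependent error rates}, J. Mach. Learn. Res. \textbf{18} (2017).

\bibitem{Ler} M.~Lerasle, \emph{Lecture notes: selected topics on robust statistical learning theory}, arXiv:1908.10761 (2019).

\bibitem{Liu} J.~Liu, \emph{Simple and sharp generalization bounds via lifting}, arXiv:2508.18682 (2025).

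\bibitem{LuM} G.~Lugosi and S.~Mendelson, \emph{Risk minimization by median-of-means tournaments}, arXiv:1608.00757 (2016).

\bibitem{NRWY} S.~Negahban, P.~Ravikumar, M.~Wainwright and B.~Yu, \emph{A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers}, Statist. Sci. \textbf{27} (2012).

\bibitem{PZ} R.~Pathak and N.~Zhivotovskiy, \emph{Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes}, arXiv:2603.02714 (2026).

\bibitem{Tal} M.~Talagrand, \emph{Regularity of Gaussian processes}, Acta Math. \textbf{159} (1987), 99--149.

\bibitem{vH} R.~van Handel, \emph{On the subgaussian comparison theorem}, arXiv:2512.18588 (2025).

\bibitem{Zad} I.~Zadik, \emph{A Bayesian proof and interpretation of Talagrand's majorizing measure theorem}, arXiv:2605.30321 (2026).

\bibitem{ZTL} R.~Zhou, C.~Tian and T.~Liu, \emph{Stochastic chaining and strengthened information-theoretic generalization bounds}, IEEE ISIT, 2022.

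\end{thebibliography}
\end{document}
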